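\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uloc}{\mathrm{ul}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\allowdisplaybreaks

\title{Entrainment of Neural Fields by Time-Periodic Inputs\\ up to the Turing Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when an Amari-type neural field on $\R^d$, with an even integrable kernel $\omega$ and a Lipschitz firing rate $f$, is entrained by time-periodic inputs. Bolelli and Prandi proved exponential convergence to a unique periodic state when $\|f'\|_\infty\|\omega\|_1<1$. We show that the governing quantity is $m=\sup_{s,\xi}f'(s)\hat\omega(\xi)$, which for the usual sigmoids equals one at the Turing threshold. If $m<1$, convergence holds in every $L^p$, $1\le p\le\infty$, at every exponential rate below $1-m$, and no rate above $1-m$ holds uniformly in the input. If $m>1$, some bounded static input has two bounded stationary states. At $m=1$ the answer depends on the dimension. For $d\le2$, kernels with finite second moment, and bounded nondecreasing $f$ that do not keep their maximal slope on an interval, every bounded periodic input still has a periodic state attracting all bounded solutions uniformly in space. For every $d\ge3$ we give a counterexample to this statement, with a Schwartz kernel, a smooth sigmoid and zero input.
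\end{abstract}

\section{Introduction}

Neural fields describe the mean activity of a sheet of neurons through an integro-differential equation \cite{Amari,WC}. In the primary visual cortex they account for geometric hallucinations, which appear when the connectivity is strong enough to destabilise the rest state through a Turing instability \cite{EC,BCGTW}. Below this threshold they serve as input-output models for illusions caused by a stimulus \cite{TPC,TPC2,BP}. Such a model is meaningful only if the stimulus determines the long-time response, whatever the initial activity.

We consider the equation
\begin{equation}\label{eq:nf}
\frac{\partial u}{\partial t}=-u+\omega*f(u)+I,\qquad x\in\R^d,\quad t\ge0,
\end{equation}
with an even kernel $\omega\in L^1(\R^d)$, a Lipschitz firing rate $f$ vanishing at the origin, and an input $I$ that is $T$-periodic in time. Bolelli and Prandi \cite[Section~2.2]{BP} proved that, if $\|f'\|_\infty\le1$ and $\|\omega\|_1<1$, there is a unique $T$-periodic solution, and that it attracts every solution in $L^p$ at the rate $1-\|\omega\|_1$. For a sigmoid with $f'(0)=1$, however, the rest state remains linearly stable as long as $\sup\hat\omega<1$. The gap between the two conditions can be arbitrarily large, because $\|\omega\|_1$ counts inhibition as if it were excitation.

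Spectral conditions are known in other settings. Tamekue, Prandi and Chitour \cite[Theorem~3.3]{TPC} cover the whole range below the Turing threshold for static inputs in $L^2$ and a balanced difference of Gaussians; for $p\ne2$ they require the $L^1$ condition. Faugeras, Grimbert and Slotine \cite{FGS} give sufficient conditions in $L^2$ on compact domains. For the linear equation with a Schwartz kernel and $1<p<\infty$, the exponential rate is computed in \cite[Lemma~III.4]{BR}. For finite networks with symmetric weights and slopes in $[0,1]$, contraction in a weighted Euclidean norm holds when the largest eigenvalue is less than one \cite{KES,CGDRB,GPKB}. These results do not cover the nonlinear response to the stimuli of \cite{BP}, which are gratings and flickering half-planes and belong only to $L^\infty$.

In this paper we show that the threshold for \eqref{eq:nf} is given by $m=\sup_{s,\xi}f'(s)\hat\omega(\xi)$. If $m<1$, there is a unique periodic solution, and it attracts all solutions in $L^p$, $1\le p\le\infty$, at any rate below $1-m$ (Theorem~\ref{thm:main}). This requires neither monotonicity of $f$ nor any decay of $\omega$ beyond integrability. No rate above $1-m$ holds with a constant independent of the input, and for $m>1$ uniqueness fails in $L^\infty$ for some static input (Theorem~\ref{thm:sharp}).

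We then turn to the threshold $m=1$, for kernels with finite second moment and for bounded nondecreasing $f$ that do not keep their maximal slope on an interval. If $d\le2$, every bounded periodic input has a unique bounded periodic solution, and it attracts all bounded solutions in $L^\infty$ (Theorem~\ref{thm:critical}). In this class, which contains the standard cortical models, entrainment by all bounded periodic inputs is therefore \emph{equivalent} to $m\le1$. The equivalence is false in every dimension $d\ge3$ (Theorem~\ref{thm:counter}).

The proofs of convergence rest on a quadratic energy localised by slowly varying weights. Such weights are classical for heat kernels \cite{Davies}, and the passage from $L^2$ to $L^p$ is in the spirit of Wiener-type lemmas \cite{ShinSun}. Weighted energies are applied in \cite[Section~4]{MRRZ} to the unforced Swift--Hohenberg equation, below and at onset. The special role of $d\le2$ in local energy balances is known from the work of Gallay and Slijep\v{c}evi\'c on autonomous systems \cite{GS}. To obtain uniform convergence at the threshold with an arbitrary periodic input, we apply the energy inequality twice: to the distance from the periodic solution, and to the difference between a solution and its own shift by one period.

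\subsection{Structure of the paper}
Section~\ref{sec:model} contains the energy estimate, the convergence theorem for $m<1$, and its optimality. Section~\ref{sec:critical} treats the case $m=1$. In Section~\ref{sec:vision} we specialise the results to the kernels and flickering stimuli of \cite{BP}. Three technical lemmas are proved in Appendix~\ref{app}.

\subsection*{Notation}
We write $\|\cdot\|_p$ for the norm of $L^p=L^p(\R^d;\R)$, $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2$, and $\|\cdot\|$ for the operator norm on $L^2$. The identity is $\Id$, and $Wg=\omega*g$. We also set
\[
\hat g(\xi)=\int_{\R^d}g(x)e^{-2\pi i x\cdot\xi}\,dx,\qquad
\|g\|_{\uloc}=\sup_{x_0\in\R^d}\Big(\int_{|x-x_0|<1}g(x)^2\,dx\Big)^{1/2}.
\]
The kernel has \emph{finite second moment} if $\int|x|^2|\omega(x)|\,dx<\infty$. The letter $C$ denotes positive constants that may change at each occurrence.

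\section{Neural field model with periodic input}\label{sec:model}

Our standing assumptions are the following.
\begin{enumerate}
\item The kernel $\omega\in L^1$ is even, so that $\hat\omega$ is real, continuous, and tends to zero at infinity.
\item The function $f:\R\to\R$ is Lipschitz and nonconstant, and $f(0)=0$.
\item The input $I$ is measurable on $\R^d\times[0,\infty)$, and $\esssup_{t}\|I(t)\|_p<\infty$.
\end{enumerate}
We set $a=\essinf f'$, $b=\esssup f'$, and
\begin{equation}\label{eq:m}
m=\sup\{\ell\,\hat\omega(\xi):\ \ell\in[a,b],\ \xi\in\R^d\}.
\end{equation}
Then $0\le m\le\|f'\|_\infty\|\omega\|_1$. If $f$ is nondecreasing, $m=b\sup\hat\omega$.

\subsection{Solutions and their differences}

\begin{definition}
A solution of \eqref{eq:nf} in $L^p$ is a function $u\in C([0,\infty);L^p)$ such that
\[
u(t)=e^{-t}u(0)+\int_0^te^{s-t}\big(Wf(u(s))+I(s)\big)\,ds,
\]
where the integral is taken pointwise in $x$.
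\end{definition}

Young's inequality and Picard iteration give exactly one solution for each initial datum in $L^p$. If $u$ and $v$ are solutions with the same input, then $w=u-v$ solves
\begin{equation}\label{eq:lin}
\partial_tw=-w+W(qw)
\end{equation}
with $q=(f(u)-f(v))/(u-v)\in[a,b]$. Where $u=v$, we give $q$ any fixed value in $[a,b]$.

Let $\alpha=\min\{a,0\}$ and $\beta=\max\{b,0\}$. We study \eqref{eq:lin} for an arbitrary measurable coefficient $q:\R^d\times[0,\infty)\to[\alpha,\beta]$. Picard iteration again defines the linear map $w(0)\mapsto w(t)$, consistently on all the spaces $L^p$.

\subsection{Energy estimates}

Fix $\nu>0$ with $\nu\ge m$. In this subsection, constants depend only on $\omega,a,b,\nu$. Write $[\alpha,\beta]=[c-r,c+r]$, so that $|c|\le r$. By \eqref{eq:m},
\[
c\hat\omega+r|\hat\omega|=\max\{\alpha\hat\omega,\beta\hat\omega\}\le\nu .
\]
Hence $r|\hat\omega|\le\nu-c\hat\omega$ and $c\hat\omega\le\nu/2$. By Plancherel's theorem, the self-adjoint operator $P=(\nu\Id-cW)^{-1}$ is well defined on $L^2$ and satisfies
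\begin{equation}\label{eq:P}
C^{-1}\|z\|_2^2\le\langle Pz,z\rangle\le C\|z\|_2^2,\qquad r\|WP\|\le1 .
\end{equation}
Centring the interval of slopes is the device behind the circle criterion \cite{Zames}. For $S=A=F=0$, inequality \eqref{eq:energy} below is a Hilbert space version of the contraction estimates of \cite{KES,CGDRB}, with a different quadratic form. We shall need two further facts for nondecreasing $f$: a skew-adjoint perturbation costs only the square of its norm, and some dissipation survives at the threshold.

\begin{lemma}\label{lem:energy}
Let $S,A$ be bounded operators on $L^2$ with $A^*=-A$, and let $z:[0,\infty)\to L^2$ be a locally absolutely continuous solution of
\[
z'=-z+(W+S+A)(qz)+F .
\]
Set $V=\langle Pz,z\rangle$ and $\delta=\|S\|+\|A\|^2+|\alpha\beta|\,\|A\|$. Then, for almost every $t$,
\begin{equation}\label{eq:energy}
V'\le2(\nu-1+C\delta)V+2\langle Pz,F\rangle .
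\end{equation}
If moreover $[\alpha,\beta]=[0,1]$, $\nu=1$, $F=0$ and $\|S\|\le1$, then
\begin{equation}\label{eq:diss}
V'+C^{-1}\Big(\int(1-q)z^2\,dx+\|z'\|_2^2\Big)\le C\delta V .
\end{equation}
\end{lemma}

\begin{proof}
Write $q=c+r\eta$ with $|\eta|\le1$, and put $y=Pz$ and $g=rWy$. Then $z=\nu y-cWy$, and $\|g\|_2\le\|z\|_2$ by \eqref{eq:P}. The quantity
\begin{equation}\label{eq:D}
D:=2\|z\|_2^2-2\langle g,\eta z\rangle
=\big(\|z\|_2^2-\|g\|_2^2\big)+\int(1-\eta^2)z^2\,dx+\|g-\eta z\|_2^2
\end{equation}
is thus a sum of three nonnegative terms. Since $W$ is self-adjoint,
\[
\langle y,W(qz)\rangle=\langle cWy,z\rangle+\langle g,\eta z\rangle=\nu V-\tfrac12D .
\]
Since $r^2-c^2=-\alpha\beta$, we also have
\[
qz=cz+rg+r(\eta z-g)=c\nu y-\alpha\beta Wy+r(\eta z-g).
\]
Using $\langle y,Ay\rangle=0$, we deduce
\[
\langle y,A(qz)\rangle\le C|\alpha\beta|\,\|A\|V+C\|A\|\sqrt{VD}\le C\delta V+\tfrac14D .
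\]
Finally, $\langle y,S(qz)\rangle\le C\delta V$. Inserting these relations in $V'=2\langle y,z'\rangle$ gives
\begin{equation}\label{eq:full}
V'+\tfrac12D\le2(\nu-1+C\delta)V+2\langle Pz,F\rangle,
\end{equation}
which proves \eqref{eq:energy}.

Under the additional assumptions, $c=r=\frac12$ and $L=\Id-W$ is nonnegative. Moreover $z+g=y$ and $z-g=Ly$. The first of the three terms in \eqref{eq:D} is therefore $\langle Ly,y\rangle$, whence
\[
\|Ly\|_2^2\le\|L\|\langle Ly,y\rangle\le CD,\qquad\|Lz\|_2^2=\|P^{-1}Ly\|_2^2\le CD .
\]
From $2(1-q)z=z-\eta z=Ly+(g-\eta z)$ we get $\|(1-q)z\|_2^2\le CD$. As $1-q=(1-q)^2+\frac14(1-\eta^2)$, it follows that $\int(1-q)z^2\,dx\le CD$. Lastly,
\[
z'=-Lz-W((1-q)z)+(S+A)(qz),
\]
so that $\|z'\|_2^2\le CD+C\delta V$. Together with \eqref{eq:full}, this proves \eqref{eq:diss}.
\end{proof}

We now pass from $L^2$ to $L^p$. For $R\ge1$, let
\[
\kappa(R)=\int_{\R^d}|\omega(h)|\min\{|h|^2/R^2,1\}\,dh,\qquad
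\delta(R)=\kappa(R)+|\alpha\beta|\sqrt{\kappa(R)} .
\]
By dominated convergence, $\delta(R)\to0$ as $R\to\infty$.

\begin{proposition}\label{prop:Lp}
For all $1\le p\le\infty$, $R\ge1$ and $t\ge0$, every solution of \eqref{eq:lin} in $L^p$ satisfies
\begin{equation}\label{eq:Lp}
\|w(t)\|_p\le CR^{d|\frac1p-\frac12|}\,e^{(\nu-1+C\delta(R))t}\,\|w(0)\|_p .
\end{equation}
\end{proposition}

\begin{proof}
For $p=2$, apply Lemma~\ref{lem:energy} with $S=A=F=0$. By the Riesz--Thorin theorem it remains to treat $p=\infty$ and $p=1$.

\textbf{Step 1: $p=\infty$.} Split $\omega=\omega_0+\omega_1$, where $\omega_0=\omega\mathbf 1_{\{|h|\le R\}}$, and let $W_0,W_1$ be the corresponding convolution operators. Put $\rho_{x_0}(x)=e^{-|x-x_0|/R}$. Lemma~\ref{lem:weight}, applied to $\omega_0$ with $\psi(h)=|h|/R$, provides operators $S_0$ and $A$. The function $z=\rho_{x_0}w$ then solves the equation of Lemma~\ref{lem:energy} with
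\[
S=S_0-W_1,\qquad F=\rho_{x_0}W_1(qw).
\]
Since $\cosh s-1\le s^2$ on $[0,1]$, we have $\|S\|+\|A\|^2\le C\kappa(R)$.

Let $V_{x_0}=\langle Pz,z\rangle$ and $Y=\sup_{x_0}V_{x_0}$. The function $Y$ is finite and continuous in $t$. Minkowski's inequality gives
\[
\|F\|_2\le\int|\omega_1(h)|\,\|\rho_{x_0-h}\,qw\|_2\,dh\le C\kappa(R)\sqrt Y .
\]
Thus \eqref{eq:energy} yields $V_{x_0}'\le2(\nu-1)V_{x_0}+C\delta(R)Y$. We multiply by $e^{2(1-\nu)t}$, integrate, take the supremum over $x_0$, and apply Gronwall's lemma. Since $\rho_{x_0}\ge e^{-1}$ on the unit ball around $x_0$ and $\|\rho_{x_0}\|_2^2=CR^d$, we obtain
\[
\|w(t)\|_{\uloc}\le C\sqrt{Y(t)}\le CR^{d/2}e^{(\nu-1+C\delta(R))t}\|w(0)\|_\infty .
\]
Substituting this bound in Lemma~\ref{lem:smooth} gives \eqref{eq:Lp} for $p=\infty$.

\textbf{Step 2: $p=1$.} Fix $t>0$ and $\zeta_0\in L^\infty$. Let $\zeta$ solve $\partial_s\zeta=-\zeta+q(t-s)W\zeta$ on $[0,t]$, with $\zeta(0)=\zeta_0$. As $\omega$ is even, $\int w(s)\zeta(t-s)\,dx$ has zero derivative in $s$, so
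\[
\int w(t)\zeta_0\,dx=\int w(0)\zeta(t)\,dx .
\]
The function $W\zeta$ solves \eqref{eq:lin} with coefficient $q(t-\cdot)$. By Step~1 and $\nu>0$,
\[
\|\zeta(t)\|_\infty\le e^{-t}\|\zeta_0\|_\infty+C\int_0^te^{s-t}\|W\zeta(s)\|_\infty\,ds
\le CR^{d/2}e^{(\nu-1+C\delta(R))t}\|\zeta_0\|_\infty .
\]
The choice $\zeta_0=\operatorname{sgn}w(t)$ concludes the proof.
\end{proof}

\subsection{Existence of the attractive periodic solution}

\begin{theorem}\label{thm:main}
Assume $m<1$, let $1\le p\le\infty$, and let $I$ be $T$-periodic. Then \eqref{eq:nf} has exactly one $T$-periodic solution $u^\star$ in $L^p$. For every $0<\gamma<1-m$ there is a constant $C$, depending only on $\omega,a,b,\gamma$, such that every solution $u$ in $L^p$ satisfies
\begin{equation}\label{eq:main}
\|u(t)-u^\star(t)\|_p\le Ce^{-\gamma t}\|u(0)-u^\star(0)\|_p,\qquad t\ge0 .
\end{equation}
If in addition $m>0$, $f$ is monotone, and $\omega$ has finite second moment, then
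\begin{equation}\label{eq:endpoint}
\|u(t)-u^\star(t)\|_p\le C(1+t)^{\frac d2|\frac1p-\frac12|}\,e^{-(1-m)t}\|u(0)-u^\star(0)\|_p,
\end{equation}
with $C$ depending only on $\omega,a,b$.
\end{theorem}

\begin{proof}
Choose $\nu\in(m,1-\gamma)$, and then $R$ so large that $\nu+C\delta(R)\le1-\gamma$ in \eqref{eq:Lp}. Any two solutions then satisfy $\|u(t)-v(t)\|_p\le Ce^{-\gamma t}\|u(0)-v(0)\|_p$. As in \cite{BP}, consider the Poincar\'e map $\Phi:u(0)\mapsto u(T)$. By periodicity of $I$, its $n$-th iterate has Lipschitz constant at most $Ce^{-\gamma nT}$, which is less than one for large $n$. Hence $\Phi$ has exactly one fixed point. This gives $u^\star$ and \eqref{eq:main}.

Under the additional assumptions, $\alpha\beta=0$ and $\delta(R)\le CR^{-2}$. Estimate \eqref{eq:endpoint} is then \eqref{eq:Lp} with $\nu=m$ and $R=\sqrt{1+t}$.
\end{proof}

\begin{remark}
The estimate of \cite{BP} has $C=1$, and this cannot be retained in general. For $f(s)=s$ and $p\in\{1,\infty\}$, the norm of $e^{t(W-\Id)}$ on $L^p$ is $1+(\|\omega\|_1-1)t+O(t^2)$ as $t\to0$. Thus $C=1$ forces $\gamma\le1-\|\omega\|_1$.
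\end{remark}

\subsection{Optimality of the threshold and of the rate}

The next result holds for each pair $(\omega,f)$ satisfying the standing assumptions.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(i)] Fix $1\le p\le\infty$ and $t>0$. Suppose that $\|u(t)-v\|_p\le\Lambda\|u(0)-v\|_p$ whenever $v$ is a stationary solution and $u$ is a solution in $L^p$, for the same static input in $L^p$. Then $\Lambda\ge e^{-(1-m)t}$. If $f$ is nondecreasing and $f'(0)=b$, it suffices to assume the inequality for $I=0$ and $v=0$.
\item[(ii)] If $m>1$, there is a static input $I\in L^\infty$ for which \eqref{eq:nf} has two distinct stationary solutions in $L^\infty$.
\end{enumerate}
\end{theorem}

In particular, \eqref{eq:main} holds with some $\gamma>0$ and $C$ independent of the input if and only if $m<1$.

\begin{proof}
(i) Let $f$ be differentiable at $s_0$, and put $\ell=f'(s_0)$. The function $v_n=s_0\mathbf 1_{\{|x|<n\}}$ is stationary for the input $I_n=v_n-Wf(v_n)\in L^1\cap L^\infty$. Given $\varphi\in L^1\cap L^\infty$, let $u_n$ be the solution with input $I_n$ and datum $v_n+\varphi/n$. Then $w_n=n(u_n-v_n)$ solves \eqref{eq:lin} with datum $\varphi$ and a coefficient $q_n$, which we set equal to $\ell$ where $w_n=0$.

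The $w_n$ are uniformly bounded on $\R^d\times[0,t]$, so $q_n\to\ell$ almost everywhere. Let $\bar w(s)=e^{s(\ell W-\Id)}\varphi$. By Gronwall's lemma and dominated convergence,
\[
\|w_n(t)-\bar w(t)\|_1\le C_t\int_0^t\|(q_n(s)-\ell)\bar w(s)\|_1\,ds\longrightarrow0 .
\]
Since $\|w_n(t)\|_p\le\Lambda\|\varphi\|_p$, passing to an almost everywhere convergent subsequence gives
\begin{equation}\label{eq:linearised}
\|e^{t(\ell W-\Id)}\varphi\|_p\le\Lambda\|\varphi\|_p .
\end{equation}

Now take $\varphi_N(x)=\chi(x/N)\cos(2\pi x\cdot\xi)$ with $0\ne\chi\in C_c^\infty(\R^d)$. For large $N$ we have $\|\varphi_N\|_p\ge C^{-1}N^{d/p}$, while
\[
\|W\varphi_N-\hat\omega(\xi)\varphi_N\|_p\le N^{d/p}\int|\omega(h)|\,\|\chi(\cdot-h/N)-\chi\|_p\,dh=o(N^{d/p}).
\]
Inserting $\varphi_N$ in \eqref{eq:linearised} and letting $N\to\infty$, we find $\Lambda\ge e^{(\ell\hat\omega(\xi)-1)t}$. The claim follows on taking the supremum over $s_0$ and $\xi$. If $f$ is nondecreasing and $f'(0)=b$, only $s_0=0$ is needed, and then $v_n=I_n=0$.

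(ii) If $a=b$, then $f(s)=bs$, and $b\hat\omega(\xi)=1$ for some $\xi$ by continuity. Both $0$ and $\cos(2\pi x\cdot\xi)$ are stationary for $I=0$.

Let $a<b$. Either $b>0$ and $b\sup\hat\omega>1$, or $a<0$ and $a\inf\hat\omega>1$. As $\hat\omega$ is continuous and vanishes at infinity, in both cases there is $\xi$ such that $\lambda=\hat\omega(\xi)\neq0$ and $a<1/\lambda<b$. Choose points $s_1,s_2$ with $f'(s_1)<1/\lambda<f'(s_2)$. If $\eps$ is small and $0<|\tau|\le\eps$, the intermediate value theorem shows that the equation
\[
f(s+\tau)-f(s)=\tau/\lambda
\]
has a root $s$ between $s_1$ and $s_2$. The least such root $s(\tau)$ is lower semicontinuous in $\tau$, hence Borel. Set $s(0)=0$, $w(x)=\eps\cos(2\pi x\cdot\xi)$ and $v(x)=s(w(x))$. Then
\[
Wf(v+w)-Wf(v)=Ww/\lambda=w .
\]
Hence $v$ and $v+w$ are both stationary for the bounded input $I=v-Wf(v)$.
\end{proof}

\section{Periodic solutions in the critical case}\label{sec:critical}

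For $m=1$, Theorem~\ref{thm:sharp} rules out a uniform exponential rate, and convergence has to come from the nonlinearity. We work in $L^\infty$ with the following class of firing rates. The normalisation $b=1$ is obtained by moving a constant factor from $f$ to $\omega$.

\begin{definition}
The firing rate $f$ is a \emph{strict sigmoid} if it is bounded and nondecreasing, $b=1$, and $f(s)-f(s')<s-s'$ whenever $s>s'$.
\end{definition}

For such $f$ we have $[\alpha,\beta]=[0,1]$ and $m=\sup\hat\omega$. An example is $f=\tanh$.

\begin{remark}
The strict inequality is needed at the threshold. If $f$ has slope one near $s_0$ and $\hat\omega(\xi)=1$, then for all small $\eps$ the functions $s_0+\eps\cos(2\pi x\cdot\xi)$ are stationary for the same constant input $s_0-\hat\omega(0)f(s_0)$.
\end{remark}

\subsection{Dimensions one and two}

\begin{theorem}\label{thm:critical}
Let $d\le2$, let $\omega$ have finite second moment, and let $f$ be a strict sigmoid. The following are equivalent.
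\begin{enumerate}
\item[(i)] $\sup\hat\omega\le1$.
\item[(ii)] For every $T>0$ and every bounded $T$-periodic input, \eqref{eq:nf} has exactly one $T$-periodic solution $u^\star$ in $L^\infty$, and every solution $u$ in $L^\infty$ satisfies
\[
\lim_{t\to\infty}\|u(t)-u^\star(t)\|_\infty=0,
\]
uniformly for $u(0)$ in bounded subsets of $L^\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:sharp}(ii) shows that (ii) implies (i). Assume (i).

\textbf{Step 1: existence.} Theorem~\ref{thm:main} gives a $T$-periodic solution $u_n$ for the kernel $\omega_n=(1-1/n)\omega$. Extending $I$ and $u_n$ periodically to $t\in\R$, we have $u_n=J+v_n$, where
\[
J(t)=\int_{-\infty}^te^{s-t}I(s)\,ds,\qquad
v_n(t)=\int_{-\infty}^te^{s-t}\,\omega_n*f(J(s)+v_n(s))\,ds .
\]
Since $f$ is bounded, the $v_n$ are uniformly bounded and uniformly Lipschitz in $t$, and
\[
|v_n(x+h,t)-v_n(x,t)|\le\|f\|_\infty\|\omega(\cdot+h)-\omega\|_1 .
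\]
By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to some $v$. By dominated convergence, $u^\star=J+v$ is a $T$-periodic solution of \eqref{eq:nf}.

\textbf{Step 2: the localised energy.} Let $u$ be any solution, and put $w=u-u^\star$. Both $|u|$ and $|u^\star|$ are bounded by any number
\[
M\ge1+\|u(0)\|_\infty+\|\omega\|_1\|f\|_\infty+\esssup|I| .
\]
From now on, constants depend only on $\omega,f,T,M$, and all limits are uniform in $u$ for fixed $M$ and in the point $x_0\in\R^d$. For $R\ge1$, let
\[
\rho_R(x)=(1+|x-x_0|/R)^{-2}.
\]
This weight increases with $R$, and $\|\rho_R\|_2^2=CR^d$. With $\nu=1$ in the definition of $P$, set
\[
V_R=\langle P(\rho_Rw),\rho_Rw\rangle,\qquad
\mathcal D_R=\int\rho_R^2\big((1-q)w^2+|\partial_tw|^2\big)\,dx .
\]
We apply Lemma~\ref{lem:weight} to $\omega$ with $\psi(h)=2\log(1+|h|/R)$. Here
\[
\cosh\psi(h)-1=\tfrac12\big(e^{\psi(h)/2}-e^{-\psi(h)/2}\big)^2\le2|h|^2/R^2,
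\]
so $\|S_0\|+\|A\|^2\le CR^{-2}$. By \eqref{eq:diss}, there is $R_0\ge1$ such that
\begin{equation}\label{eq:loc}
V_R'+C^{-1}\mathcal D_R\le CR^{-2}V_R\qquad\text{for }R\ge R_0 .
\end{equation}
The same inequality holds with $w$ replaced by the difference of any two solutions, and $q$ by the corresponding coefficient.

\textbf{Step 3: smallness on average.} Let $0<\eps<1$. By strictness of $f$ and compactness of $[-M,M]^2$, there is $\vartheta_\eps\in(0,1)$ such that $1-q\ge\vartheta_\eps$ wherever $|w|\ge\eps$. Hence $(1-q)w^2\ge\vartheta_\eps(w^2-\eps^2)$ everywhere, and
\begin{equation}\label{eq:coer}
\mathcal D_R\ge\vartheta_\eps\big(\|\rho_Rw\|_2^2-C\eps^2R^d\big).
\end{equation}
For $R$ at least some $R_\eps\ge R_0$, the right-hand side of \eqref{eq:loc} can be absorbed, and we get
\[
V_R'\le-C^{-1}\vartheta_\eps V_R+C\vartheta_\eps\eps^2R^d .
\]
Since $V_R(0)\le CR^d$, there is $t_\eps$, independent of $R$, such that
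\begin{equation}\label{eq:avg}
V_R(t)\le C\eps^2R^d\qquad\text{for }R\ge R_\eps,\ t\ge t_\eps .
\end{equation}
The constant $C$ does not depend on $\eps$.

\textbf{Step 4: asymptotic periodicity.} As $u^\star$ is periodic,
\[
\tilde w(t):=w(t+T)-w(t)=u(t+T)-u(t).
\]
As $I$ is periodic, $\tilde w$ is again a difference of two solutions. Let $t\ge\max\{2t_\eps,R_\eps^2,T\}$ and $R=\sqrt t$. By the Cauchy--Schwarz inequality in time, \eqref{eq:loc} and \eqref{eq:avg},
\[
\int_{t/2}^t\|\rho_R\tilde w(s)\|_2^2\,ds\le T^2\int_{t/2}^{t+T}\mathcal D_R\,ds
\le CV_R(t/2)+\frac C{R^2}\int_{t/2}^{t+T}V_R\,ds\le C\eps^2R^d .
\]
Inequality \eqref{eq:loc} for $\tilde w$ gives $\|\rho_R\tilde w(t)\|_2^2\le C\|\rho_R\tilde w(s)\|_2^2$ for $s\in[t/2,t]$, because $t-s\le R^2$. Averaging in $s$, we obtain
\begin{equation}\label{eq:shift}
\|\rho_R\tilde w(t)\|_2^2\le C\eps^2R^{d-2},\qquad R=\sqrt t .
\end{equation}
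Since $d\le2$, the right-hand side is at most $C\eps^2$. As $\eps$ is arbitrary and the weights increase with $R$, it follows that $\|\rho_R\tilde w(t)\|_2\to0$ as $t\to\infty$ for every fixed $R$.

\textbf{Step 5: convergence.} We have
\[
V_R(t)-V_R(t+T)=-\big\langle P(\rho_R\tilde w(t)),\rho_R(w(t)+w(t+T))\big\rangle .
\]
Integrating \eqref{eq:loc} over one period, and using \eqref{eq:avg} and $\mathcal D_1\le\mathcal D_R$, we find
\begin{equation}\label{eq:period}
\int_t^{t+T}\mathcal D_1\,ds\le C\eps R^{d/2}\|\rho_R\tilde w(t)\|_2+C\eps^2R^{d-2}
\end{equation}
for $R\ge R_\eps$ and $t\ge t_\eps$. Fix $R=R_\eps$ and let $t\to\infty$. The first term on the right tends to zero by Step~4, and the second is at most $C\eps^2$. The left-hand side does not involve $\eps$, so it tends to zero.

The fundamental theorem of calculus gives
\begin{equation}\label{eq:trace}
\|\rho_1w(t)\|_2^2\le C\int_t^{t+T}\big(\|\rho_1w\|_2^2+\|\rho_1\partial_tw\|_2^2\big)\,ds .
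\end{equation}
By \eqref{eq:coer} with $R=1$, the right-hand side is at most $C\eps^2+C\vartheta_\eps^{-1}\int_t^{t+T}\mathcal D_1\,ds$ for every $\eps$. Therefore $\|w(t)\|_{\uloc}\to0$, and Lemma~\ref{lem:smooth} yields $\|w(t)\|_\infty\to0$. If $u$ is itself $T$-periodic, this forces $u=u^\star$.
\end{proof}

For sigmoids such as $\tanh$, the same argument gives an algebraic rate.

\begin{proposition}\label{prop:alg}
In the setting of Theorem~\ref{thm:critical}, let $\sup\hat\omega\le1$. Assume also that $(1+|x|)^2\omega\in L^2$ and that $f'(s)\le1-c_0\min\{s^2,1\}$ almost everywhere, for some $c_0>0$. Then $\|u(t)-u^\star(t)\|_\infty=O(t^{-(3-d)/8})$ as $t\to\infty$.
\end{proposition}

\begin{proof}
Averaging $1-f'$ between $u$ and $u^\star$ gives $1-q\ge C^{-1}w^2$. By the Cauchy--Schwarz inequality, $\mathcal D_R\ge C^{-1}R^{-d}\|\rho_Rw\|_2^4$. For $R\ge R_0$, the function $Y=R^{-d}V_R$ thus satisfies $Y'\le C_1R^{-2}Y-C_2Y^2$ with $C_1,C_2>0$. By comparison, $Y(s)\le(C_1R^{-2}+s^{-1})/C_2$.

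For large $t$ and $R=\sqrt t$, the bound in \eqref{eq:avg} therefore holds on $[t/2,\infty)$ with $\eps=1/R$. This is all that was needed, besides \eqref{eq:loc}, to derive \eqref{eq:shift} and \eqref{eq:period}. They now give $\int_t^{t+T}\mathcal D_1\,ds\le Ct^{(d-3)/2}$. By \eqref{eq:trace} and the lower bound on $\mathcal D_1$, we get $\|\rho_1w(t)\|_2^2\le Ct^{(d-3)/4}$. Finally,
\[
|W(qw)(x_0)|\le\|(1+|x|)^2\omega\|_2\,\|\rho_1w\|_2,
\]
and the integral form of \eqref{eq:lin} gives the result.
\end{proof}

\subsection{Higher dimensions}

The restriction $d\le2$ in Theorem~\ref{thm:critical} cannot be removed. We obtain a second stationary state by perturbing a decaying solution of the linearised equation, as is done for the nonlinear Helmholtz equation in \cite{Gutierrez}. The kernel is chosen so that $\hat\omega$ attains its maximum along a non-planar curve.

\begin{theorem}\label{thm:counter}
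Let $d\ge3$, and let $f$ be the strict sigmoid $f(s)=s(1+s^{16})^{-1/16}$. There is an even Schwartz kernel $\omega$ with $\max\hat\omega=1$ such that \eqref{eq:nf} with $I=0$ has a nonzero bounded stationary solution, in addition to $u=0$.
\end{theorem}

\begin{proof}
Let first $d=3$, and take $\omega,E_0,G$ from Lemma~\ref{lem:kernel}. Set $N(s)=s-f(s)$. Since $f'(s)=(1+s^{16})^{-17/16}$, we have $0\le N'(s)\le\frac{17}{16}s^{16}$. Let $X$ be the Banach space of measurable functions with
\[
\|u\|_X=\|(1+|x|)^{1/5}u\|_\infty<\infty,
\]
so that $E_0,G\in X$. If $\|u\|_X,\|v\|_X\le\tau$, then
\[
|N(u(y))-N(v(y))|\le C\tau^{16}\|u-v\|_X(1+|y|)^{-17/5}.
\]
We have $1+|x|\le(1+|x-y|)(1+|y|)$, and $(1+|y|)^{-16/5}$ is integrable on $\R^3$. Hence
\[
\|G*(N(u)-N(v))\|_X\le C\tau^{16}\|u-v\|_X .
\]
For small $\eps>0$, the map $u\mapsto\eps E_0-G*N(u)$ is therefore a contraction of the closed ball of radius $\tau=2\eps\|E_0\|_X$ into itself. Its fixed point $u$ is nonzero, because $E_0\ne0$. Since $G$ is bounded and $N(u)\in L^1$, we may apply $\Id-W$ and use Fubini's theorem to obtain
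\[
u-Wu=-\omega*N(u)=-Wu+Wf(u).
\]
Thus $u=Wf(u)$.

For $d>3$, write $x=(x',x'')\in\R^3\times\R^{d-3}$, and use the kernel $\omega(x')e^{-\pi|x''|^2}$ and the solution $u(x')$.
\end{proof}

\section{Application to visual processing}\label{sec:vision}

In \cite{TPC,BP} the cortex is $\R^2$ and the kernel is a difference of Gaussians,
\begin{equation}\label{eq:dog}
\omega(x)=\mu\left(\frac{e^{-|x|^2/(2\sigma_1^2)}}{2\pi\sigma_1^2}-k\,\frac{e^{-|x|^2/(2\sigma_2^2)}}{2\pi\sigma_2^2}\right).
\end{equation}
We take a gain $\mu>0$, an inhibition strength $k\ge1$, and $0<\sigma_1<\sigma_2$. With $H$ the Heaviside function, the flickering stimuli used in \cite{BP} for the MacKay effect and the Billock--Tsou illusion are
\[
\cos(2\pi\zeta x_2)+H(-x_1)\cos(\lambda t),\qquad
H(-x_1)\cos(2\pi\zeta x_2)+H(x_1)\cos(\lambda t).
\]
Both are bounded and periodic in time.

Put $\tau=\sigma_2^2/\sigma_1^2$ and $y=e^{-2\pi^2\sigma_1^2|\xi|^2}$. Then $\hat\omega=\mu(y-ky^\tau)$ is maximal at $y=(k\tau)^{-1/(\tau-1)}<1$, and
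\[
\max\hat\omega=\frac\mu{\mu_c},\qquad\mu_c=\frac\tau{\tau-1}(k\tau)^{1/(\tau-1)} .
\]
The number $\mu_c$ is the Turing threshold of \cite{TPC}. Theorems~\ref{thm:main}, \ref{thm:sharp}, \ref{thm:critical} and Proposition~\ref{prop:alg} give the following.

\begin{corollary}\label{cor:dog}
Let $d=2$, let $\omega$ be given by \eqref{eq:dog}, and let $f$ be nondecreasing with $b=1$.
\begin{enumerate}
\item[(i)] If $\mu<\mu_c$, every bounded $T$-periodic input has a unique bounded $T$-periodic solution $u^\star$, and every solution in $L^\infty$ satisfies
\[
\|u(t)-u^\star(t)\|_\infty\le C\sqrt{1+t}\;e^{-(1-\mu/\mu_c)t}\|u(0)-u^\star(0)\|_\infty .
\]
\item[(ii)] If $\mu=\mu_c$ and $f$ is a strict sigmoid, $u^\star$ still exists, is unique, and attracts all solutions in $L^\infty$. For $f=\tanh$ the distance to $u^\star$ is $O(t^{-1/8})$.
\item[(iii)] If $\mu>\mu_c$, some bounded static input has two bounded stationary solutions.
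\end{enumerate}
\end{corollary}

The condition $\|\omega\|_1<1$ has the form $\mu<\mu_0$. For $k>1$ we have $\mu_0\le1/(k-1)$, because $\|\omega\|_1\ge|\hat\omega(0)|=\mu(k-1)$. As the inhibition grows, $\mu_0$ thus tends to zero, while $\mu_c$ tends to infinity. For example, $\mu_c=4k$ when $\sigma_2=\sqrt2\,\sigma_1$. Moreover $\mu_c>1$ for all parameters. With the normalisation $\mu=1$ of \cite{BP} and $f$ as in the corollary, no further restriction on $k,\sigma_1,\sigma_2$ is needed.

\begin{remark}\label{rmk:poly}
A growing factor is necessary in Corollary~\ref{cor:dog}(i). Take $f(s)=s$, and write $e^{t(W-m\Id)}g=e^{-mt}g+K_t*g$, where $\hat K_t=e^{-mt}(e^{t\hat\omega}-1)$. The radial profile of $\hat\omega$ has a unique maximum, which is nondegenerate and lies at a positive radius. For large $t$, Laplace's method gives
\[
\|K_t\|_2^2\ge C^{-1}t^{-1/2},\qquad\int|\hat K_t(\xi)|\,|\xi|^{-1/2}\,d\xi\le Ct^{-1/2}.
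\]
Radial Fourier inversion and the Bessel bound $|J_0(s)|\le Cs^{-1/2}$ yield $|K_t(x)|\le C(t|x|)^{-1/2}$. For a small fixed $\eps$, at least half of $\|K_t\|_2^2$ therefore comes from the region $|x|\ge\eps\sqrt t$, where $|K_t|\le Ct^{-3/4}$. Hence $\|K_t\|_1\ge C^{-1}t^{1/4}$, and the factor $\sqrt{1+t}$ cannot be replaced by $o(t^{1/4})$.
\end{remark}

\section{Conclusions and future works}

For even integrable kernels and Lipschitz firing rates, exponential entrainment in $L^p$, uniform in the input, holds exactly when $m<1$, and the supremum of the admissible rates is $1-m$. For strict sigmoids and kernels with finite second moment, entrainment in $L^\infty$ persists at $m=1$ when $d\le2$, and it can fail there when $d\ge3$. In the planar model with a difference of Gaussians and a strict sigmoid, every bounded flickering stimulus thus determines a single long-time response if and only if the gain does not exceed the Turing threshold.

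We do not claim that the powers of $t$ in \eqref{eq:endpoint} and in Proposition~\ref{prop:alg} are optimal. For the kernel \eqref{eq:dog} and $p=\infty$, Remark~\ref{rmk:poly} places the best exponent in \eqref{eq:endpoint}, over all monotone firing rates, between $1/4$ and $1/2$. Our argument also relies on the evenness of $\omega$, which the proof of the $L^1$ criterion in \cite{BP} does not use. We leave open the exact threshold for kernels that are not even.

\appendix
\section{Technical results}\label{app}

\subsection{Weights and local smoothing}

\begin{lemma}\label{lem:weight}
Let $\omega_0\in L^1$ be even, and let $W_0$ be convolution with $\omega_0$. Let $\rho\in L^2$ be positive, with $|\log\rho(x)-\log\rho(y)|\le\psi(x-y)$ for all $x,y$. Assume that
\[
\kappa_0:=\int|\omega_0(h)|(\cosh\psi(h)-1)\,dh<\infty .
\]
Then there are operators $S_0$ and $A=-A^*$ on $L^2$, with $\|S_0\|\le\kappa_0$ and $\|A\|^2\le\kappa_0(\kappa_0+2\|\omega_0\|_1)$, such that
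\[
\rho\,W_0g=(W_0+S_0+A)(\rho g)\qquad\text{for all }g\in L^\infty .
\]
\end{lemma}

\begin{proof}
Put $\phi(x,y)=\log\rho(x)-\log\rho(y)$. Let $S_0$ and $A$ be the integral operators with kernels
\[
\omega_0(x-y)(\cosh\phi(x,y)-1)\qquad\text{and}\qquad\omega_0(x-y)\sinh\phi(x,y).
\]
The identity follows from $\rho(x)/\rho(y)=\cosh\phi+\sinh\phi$, and the second kernel is antisymmetric. Young's inequality gives $\|S_0\|\le\kappa_0$ and $\|A\|\le\int|\omega_0|\sinh\psi$. We conclude by the Cauchy--Schwarz inequality and $\sinh^2\psi=(\cosh\psi-1)(\cosh\psi+1)$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\nu>0$. There is $C$, depending only on $\omega,a,b,\nu$, such that every solution of \eqref{eq:lin} in $L^\infty$ satisfies
\[
\|w(t)\|_\infty\le e^{(\nu/2-1)t}\|w(0)\|_\infty+C\int_0^te^{(\nu/2-1)(t-s)}\|w(s)\|_{\uloc}\,ds .
\]
\end{lemma}

\begin{proof}
Choose a bounded, compactly supported $\tilde\omega$ with $\|f'\|_\infty\|\omega-\tilde\omega\|_1\le\nu/2$. Covering its support by finitely many unit balls, we get $\|\tilde\omega*g\|_\infty\le C\|g\|_{\uloc}$. Since $|q|\le\|f'\|_\infty$, the integral form of \eqref{eq:lin} gives
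\[
e^t\|w(t)\|_\infty\le\|w(0)\|_\infty+\int_0^te^s\Big(\frac\nu2\|w(s)\|_\infty+C\|w(s)\|_{\uloc}\Big)\,ds .
\]
Gronwall's lemma concludes the proof.
\end{proof}

\subsection{A critical kernel in dimension three}

We use the following decay estimate for curves of finite type \cite[Chapter~VIII, \S3.2]{Stein}. Let $\Gamma:\R/2\pi\mathbb Z\to\R^3$ be a smooth embedded curve. Suppose that, for every unit vector $e$, the derivatives of $e\cdot\Gamma$ of orders $1,\dots,n$ have no common zero. Then
\begin{equation}\label{eq:vdc}
\Big|\int_0^{2\pi}e^{2\pi ix\cdot\Gamma(\theta)}\,d\theta\Big|\le C(1+|x|)^{-1/n}.
\end{equation}

\begin{lemma}\label{lem:kernel}
On $\R^3$ there exist an even Schwartz kernel $\omega$ with $\max\hat\omega=1$, and real functions $E_0\ne0$ and $G$, such that
\[
E_0-WE_0=0,\qquad G-WG=\omega,\qquad|E_0(x)|+|G(x)|\le C(1+|x|)^{-1/5}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma(\theta)=(\cos\theta,\sin\theta,\cos3\theta)$. For a unit vector $e$, the function $e\cdot\Gamma'$ is a nonzero solution of the fourth-order equation $(\partial_\theta^2+1)(\partial_\theta^2+9)y=0$. It cannot vanish at a point together with its first three derivatives, so \eqref{eq:vdc} holds with $n=4$.

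For $\eta\in\R^2$ with $|\eta|<1$, set
\[
\Xi(\theta,\eta)=\big((1+\eta_1)\cos\theta,\ (1+\eta_1)\sin\theta,\ \cos3\theta+\eta_2\big).
\]
These are smooth coordinates on a tube around $\Gamma$, with volume element $(1+\eta_1)\,d\theta\,d\eta$. Moreover $-\Xi(\theta,\eta_1,\eta_2)=\Xi(\theta+\pi,\eta_1,-\eta_2)$. Choose $\chi\in C^\infty([0,\infty))$ with $\chi(0)=1$, with $0\le\chi(s)\le1-s$ on $[0,\frac14]$, and with $\chi=0$ on $[\frac14,\infty)$. Define
\[
\hat\omega(\Xi(\theta,\eta))=\chi(|\eta|^2),
\]
and $\hat\omega=0$ outside the tube. Then $\hat\omega$ is smooth, compactly supported, real and even, and its maximum is one. Hence $\omega$ is a real even Schwartz function.

For $|\eta|\le\frac12$, put
\[
E_\eta(x)=(1+\eta_1)\int_0^{2\pi}\cos\big(2\pi x\cdot\Xi(\theta,\eta)\big)\,d\theta .
\]
Since $W$ multiplies $\cos(2\pi x\cdot\xi)$ by $\hat\omega(\xi)$, and by Fourier inversion,
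\begin{equation}\label{eq:E}
WE_\eta=\chi(|\eta|^2)E_\eta,\qquad\omega=\int_{|\eta|\le1/2}\chi(|\eta|^2)E_\eta\,d\eta .
\end{equation}
In particular $WE_0=E_0$, and $E_0$ is continuous with $E_0(0)=2\pi$. Applying \eqref{eq:vdc} at the point $((1+\eta_1)x_1,(1+\eta_1)x_2,x_3)$ gives $|E_\eta(x)|\le C(1+|x|)^{-1/4}$, uniformly in $\eta$. Directly from the definition, $|E_\eta(x)-E_0(x)|\le C|\eta|(1+|x|)$.

Now define
\[
G(x)=\int_{|\eta|\le1/2}\frac{\chi(|\eta|^2)}{1-\chi(|\eta|^2)}\big(E_\eta(x)-E_0(x)\big)\,d\eta .
\]
The fraction is at most $|\eta|^{-2}$. We use the second bound above for $|\eta|\le(1+|x|)^{-2}$, and the first one elsewhere. The integral of the absolute value of the integrand is then at most
\[
C(1+|x|)^{-1}+C(1+|x|)^{-1/4}\log(2+|x|)\le C(1+|x|)^{-1/5}.
\]
This proves the bound on $G$, and allows us to apply $W$ under the integral sign. By \eqref{eq:E}, we have $(\Id-W)(E_\eta-E_0)=(1-\chi(|\eta|^2))E_\eta$, and therefore $G-WG=\omega$.
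\end{proof}

\end{document}
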